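# On Optimal Bayesian Prediction for General Families of Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster who knows only that a process belongs to a given family may put a prior on the family and predict by Bayes' rule. We show that under $p$'th power loss, $1<p<\infty$, such forecasters form a complete class in an almost sure sense. Suppose that the family is measurably parametrized and that, for a fixed $\alpha>1$, each member satisfies $\sup_t E|X_t|^p\log^\alpha(e+|X_t|)<\infty$. Then for every prediction scheme there is a prior, and a version of its Bayes scheme, whose average loss is asymptotically no larger, with probability one under *every* member. Consequently such a family admits a Cesaro optimal scheme if and only if it admits a Bayesian one. The processes may be unbounded and non-stationary, and their conditional distributions need not be learnable.

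If the finite dimensional distributions are dominated, the prior can be taken discrete and the choice of version is immaterial. Without domination, discrete priors do not always suffice, and for $\alpha=1$ the theorem is false. The comparison with an arbitrary scheme extends to bounded losses that are Hölder continuous in the forecast distribution. The conclusion about Cesaro optimality extends to all bounded losses with finitely many actions.

**Key words and phrases:** Sequential prediction, non-stationary process, Bayes prediction scheme, complete class, Cesaro optimality.

## 1 Introduction

Let $X_1,X_2,\ldots$ be observations in a standard Borel space $\mathcal S$, and write $X^t=X_1,\ldots,X_t$. Before seeing $X_t$, a forecaster must predict $Y_t=g(X_t)$, where $g:\mathcal S\to\mathbb R$ is a fixed measurable function. The basic case is $\mathcal S=\mathbb R$ and $g(x)=x$; the general case allows side information. A prediction scheme $F$ is a measurable map from finite histories to predictions $F_t=F(X^{t-1})$. For fixed $1<p<\infty$, its average loss is

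$$L_n(F)=\frac1n\sum_{t=1}^n|F_t-Y_t|^p .$$

**Definition:** A scheme $F$ is *Cesaro optimal* for a law $P$ on $\mathcal S^{\mathbb N}$ if every scheme $G$ satisfies $\liminf_n[L_n(G)-L_n(F)]\ge0$ with probability one (wp1) under $P$. It is Cesaro optimal for a family $\mathcal P$ if this holds for each $P\in\mathcal P$.

A *Bayes scheme* for $P$ minimizes, at each time and wp1, the conditional expected loss under $P$. Nobel [11], building on Algoet [1], proved that it is Cesaro optimal for $P$ under moment conditions.

For an unknown member of a family, [11] discusses two methods. The first uses the Bayes scheme of a mixture $P_\pi=\int P\,d\pi$. For suitable parametric families, Skouras and Dawid [17] obtain in this way guarantees for *almost every* member. The second aggregates countably many schemes by exponential weighting of their losses. It yields guarantees for *every* member of some very large families, such as the ergodic processes with a moment of order above $p$.

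This raises the question of whether Bayes' rule, with a well chosen prior, can always do what other methods do. There is reason for doubt. Priors with full support can be inconsistent [4]. Moreover, a posterior responds to every feature of the data, whether or not it affects the loss. In a non-stationary family the conditional mean may be easy to learn while the likelihood is governed by features that no one can learn.

Our main result, Theorem 1, answers the question affirmatively for every measurable family satisfying a moment condition weaker than that of [11]. Given any scheme $F$, some prior has a Bayes scheme $B$ such that

$$\limsup_{n\to\infty}\,[L_n(B)-L_n(F)]\le0\quad\text{wp1 under every }P\in\mathcal P .$$

The closest earlier work is that of Ryabko, who considers arbitrary families on a finite alphabet. He showed in [12] that discrete mixtures suffice for consistency in total variation and in expected average Kullback–Leibler divergence. In [14, 15] he showed that they match the expected logarithmic loss of any predictor, with cumulative excess $O(\log n)$. Other loss functions and infinite alphabets are named in [15] as open directions. The assumption that the data come from a member of the family matters in such results [13].

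Those arguments use a monotonicity of the logarithmic loss: adding mass to a mixture can only increase its unnormalized likelihood. For point prediction, added mass may spoil predictions that were good. Classical complete class theorems [5] do not apply either. They compare expected losses, and without compactness they generally involve limits of Bayes rules.

### 1.1 Overview

The prior is built by repeatedly adding mass to members on which the current Bayes scheme performs badly. The difficulty is to show that the total mass stays finite. This follows from an inequality for *ordered mixtures*, the main new tool. It says that a growing mixture predicts well, along most sample paths, the laws being added to it, whatever their number and order.

Section 2 contains preliminaries, and Section 3 states the main theorem. The inequality is given in Section 4, and the prior is constructed in Section 5. Other losses are treated in Section 6, and applications in Section 7. Three technical proofs are collected in Section 8.

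## 2 Preliminary Results

Let $P^t$ be the law of $X^t$ under $P$. The *predictive laws* of $P$ are regular conditional distributions of $X_t$ given $X^{t-1}$. Write $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$. Logarithms are natural, and all families are non-empty.

**Definition:** A family is *measurable* if it has the form $\{P_\theta:\theta\in\Theta\}$, with $\Theta$ standard Borel and $\theta\mapsto P_\theta$ a probability kernel. A prior is then a probability measure on $\Theta$. A family is *dominated* if, for each $t$, one $\sigma$-finite measure dominates all the marginals $P^t$. A *discrete* prior, which makes sense for any family, is one carried by countably many members.

Domination concerns only finite dimensional marginals. It holds whenever $\mathcal S$ is countable, and whenever these marginals have Lebesgue densities.

For the power loss, put

$$\psi(x)=1+|g(x)|^p\log^\alpha(e+|g(x)|),\qquad m(P)=\sup_t E_P\,\psi(X_t).$$

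Our moment condition is $m(P)<\infty$. For $\alpha=2$ this is condition (A1) of [11]. When a bounded loss is studied for its own sake, we take $\psi\equiv1$.

**Definition:** Let $\ell_t(a,x)\in[0,1]$ be losses for actions $a$ in a measurable space. Let $b_t(\nu)$ minimize $\int\ell_t(a,x)\,\nu(dx)$ over $a$. Both may depend on the history $x^{t-1}$, and both are assumed jointly measurable. The loss is *regular*, with constants $H<\infty$ and $0<\rho\le1/2$, if $s_t(\nu,x)=\ell_t(b_t(\nu),x)$ always satisfies

$$|s_t(\nu,x)-s_t(\nu',x)|\le H\|\nu-\nu'\|^\rho. \tag{1}$$

For a regular loss, a Bayes scheme for $P$ means one that agrees wp1 with $b_t$ applied to the predictive laws of $P$.

Below, $C$ denotes constants depending only on $p$ and $\alpha$, or only on $H$ and $\rho$. We use two classical results, Hardy's inequality [6] and a case of Sion's minimax theorem [16].

**Lemma A** *If $a>1$ and $h\ge0$, then $\int_0^1\big(z^{-1}\int_0^zh\big)^a\,dz\le\big(\tfrac a{a-1}\big)^a\int_0^1h^a$.*

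**Lemma B** *Let $\mathcal U$ and $\mathcal V$ be convex subsets of topological vector spaces, with $\mathcal V$ compact. If $f:\mathcal U\times\mathcal V\to\mathbb R$ is affine and continuous in each variable, then $\inf_u\sup_vf=\sup_v\inf_uf$.*

In integrals we write $y$ for $g(x)$. Let $[y]_K$ be the point of $[-K,K]$ nearest to $y$. Let $b(\nu)$ and $b_K(\nu)$ minimize $\int|a-y|^pd\nu$ and $\int|a-[y]_K|^pd\nu$, respectively, with the convention that $b(\nu)=0$ if $\int\psi\,d\nu=\infty$. Set

$$T_\lambda(\nu)=\int|y|^{p-1}I\{|y|>\lambda\}\,d\nu,\qquad r=\max(p,2).$$

**Lemma 1** *Let $K,\lambda>0$, and in (a) and (b) let $\int\psi\,d\nu<\infty$.*

*(a) $\max(|b(\nu)|,|b_K(\nu)|)^{p-1}\le C(\lambda^{p-1}+T_\lambda(\nu))$.*

*(b) If $|b(\nu)|\le K$, then $|b(\nu)-b_K(\nu)|^{r-1}\le CK^{r-p}\,T_K(\nu)$.*

*(c) The loss $(2K)^{-p}|a-[y]_K|^p$, $|a|\le K$, is regular with $\rho=1/r$ and with $H$ depending only on $p$.*

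**Proof:** Let $\varphi(z)=\operatorname{sgn}(z)|z|^{p-1}$. Then $b=b(\nu)$ is the zero of the strictly increasing function $a\mapsto\int\varphi(a-y)\,d\nu$. If $b\ge0$, then

$$\int(b-y)_+^{p-1}d\nu=\int(y-b)_+^{p-1}d\nu\le\int|y|^{p-1}d\nu .$$

Since $b\le(b-y)_++|y|$, we get $b^{p-1}\le C\int|y|^{p-1}d\nu$. The same argument applies to $b<0$ and to $b_K$, which proves (a).

For $-2K\le z'\le z\le2K$ one has $\varphi(z)-\varphi(z')\ge C^{-1}K^{p-r}(z-z')^{r-1}$. Hence, for $|a|\le K$,

$$|a-b_K(\nu)|^{r-1}\le CK^{r-p}\left|\int\varphi(a-[y]_K)\,d\nu\right|. \tag{2}$$

For (b), take $a=b$ and subtract $\int\varphi(b-y)\,d\nu=0$. The two integrands differ only where $|y|>K$, and there by at most $2^p|y|^{p-1}$.

For (c), take $a=b_K(\nu')$ and subtract the same integral against $\nu'$, which is zero. This gives $|b_K(\nu)-b_K(\nu')|^{r-1}\le CK^{r-1}\|\nu-\nu'\|$. The loss is Lipschitz in $a$ with constant $p/(2K)$, so (1) follows. ∎

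## 3 Completeness of Bayes Schemes

**Theorem 1 (Completeness)** *Let $1<p<\infty$, $\alpha>1$ and $0\le\beta<\alpha-1$. Suppose that $m(P)<\infty$ for each $P\in\mathcal P$, and let $F$ be any prediction scheme.*

*(a) If $\mathcal P$ is measurable, there are a prior $\pi$ with $m(P_\pi)<\infty$ and a Bayes scheme $B$ for $P_\pi$ such that*

$$\limsup_{n\to\infty}\,(\log n)^\beta\,[L_n(B)-L_n(F)]\le0\quad\text{wp1 under every }P\in\mathcal P. \tag{3}$$

*(b) If $\mathcal P$ is dominated, there is a discrete prior $\pi$ with $m(P_\pi)<\infty$ such that every Bayes scheme for $P_\pi$ satisfies (3).*

The proof is completed in Section 5. The numbers $m(P)$ need not be bounded over the family, and the prior depends on $F$. Applied to a single law, the theorem shows that its Bayes scheme is Cesaro optimal. This is Theorem 1 of [11], without the sample moment condition imposed there.

**Corollary 1** *Let $\mathcal P$ be measurable or dominated, with $m(P)<\infty$ for each member and a fixed $\alpha>1$. A Cesaro optimal scheme for $\mathcal P$ exists if and only if some prior on $\mathcal P$ has a Bayes scheme that is Cesaro optimal for $\mathcal P$. In the dominated case the prior may be taken discrete.*

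**Proof:** Let $F$ be Cesaro optimal, and take $B$ from Theorem 1 with $\beta=0$. For any $G$, both $L_n(G)-L_n(F)$ and $L_n(F)-L_n(B)$ have non-negative lower limits wp1, and so does their sum. The converse is trivial. ∎

In an undominated family a member may produce histories that form a null set for $P_\pi$. Bayes' rule says nothing on such a set, which is why (a) involves the choice of a version. The next example shows that this freedom cannot compensate for the wrong kind of prior.

**Example 1 (Discrete priors need domination).** Let $p=2$, $\mathcal S=\{0,1\}\cup[2,3]$, $g(x)=I\{x=1\}$ and $\Theta=[2,3]^{\mathbb N}$. Under $P_\theta$ the pairs $(X_{2j-1},X_{2j})$ are independent. With probability $1-2^{-j}$, the $j$'th pair consists of $\theta_j$ and a Bernoulli$(1/4)$ variable. Otherwise it consists of a uniform point of $[2,3]$ and an independent Bernoulli$(3/4)$ variable.

Let $F$ predict $0$ at odd times and $1/4$ at even times. It eventually agrees with the Bayes scheme for $P_\theta$, wp1, so it is Cesaro optimal for the family.

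Let $\pi$ be discrete, and let $\Lambda$ be the law under which every pair is of the second kind. Consider histories whose odd entries avoid all coordinates of all atoms of $\pi$. On these, $P_\pi^t$ is a positive multiple of $\Lambda^t$. So any Bayes scheme $B$ for $P_\pi$ predicts $3/4$ at even times, at $\Lambda$-almost every history. The average of $P_\theta^t$ over independent uniform $\theta_j$ is absolutely continuous with respect to $\Lambda^t$. Hence $L_n(B)-L_n(F)\to1/8$ wp1 under $P_\theta$, for almost every $\theta$.

**Example 2 (The exponents are sharp).** Let $\alpha\ge1$, $g(x)=x$ and $X_1=X_2=0$. Independently for each even $t\ge4$, let $X_{t-1}$ be Bernoulli with mean $1/(t\log t)$. Let $X_t=\pm a_tX_{t-1}$ with a fair sign, where $a_t^p=t/\log^{\alpha-1}t$. Then $m(P)<\infty$, and the Bayes scheme $B$ predicts zero at even times.

Let $F$ copy $B$, except that it predicts $a_t$ at an even time $t$ if $X_{t-1}=1$ and $t$ exceeds the square of the time of its previous deviation, if any. Wp1 there are infinitely many deviations, and infinitely many are correct. A correct deviation at time $t$ gains $a_t^p$, while all earlier ones cost $O(\sqrt t)$. Therefore

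$$\limsup_{n\to\infty}\,(\log n)^{\alpha-1}[L_n(B)-L_n(F)]\ge1\quad\text{wp1}.$$

Thus (3) fails at $\beta=\alpha-1$, even for a single law. For $\alpha=1$ it fails with $\beta=0$.

## 4 Ordered Mixtures

**Definition:** Divide $(0,1]$ into finitely many intervals, open on the left and closed on the right, and attach a law to each. Let $P_u$ be the law attached to the interval containing $u$. The associated *ordered mixture* is the collection of laws

$$Q_u=\frac1u\int_0^uP_v\,dv,\qquad 0<u\le1 .$$

Fix a scheme $F$. For a law $Q$, let $R_k(Q)$ be the cumulative loss of its Bayes scheme at time $k$, minus that of $F$, with $R_0=0$. Since $P_u\ll Q_u$, the variable $R_k(Q_u)$ is well defined wp1 under $P_u$.

**Proposition 1** *For a regular loss, any scheme $F$, any ordered mixture and any $n\ge1$,*

$$\int_0^1E_{P_u}\Big[\max_{0\le k\le n}R_k(Q_u)\Big]\,du\le Cn^{1-\rho/12}.$$

Without the maximum, the integral is at most zero by a continuous form of the "be the leader" inequality [7]. That alone would allow large losses on some paths to be offset by large gains on others. We exclude this by a covariance estimate. One of its ingredients is the familiar bound, through Pinsker's inequality, on the value of information in prediction (see [10]).

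**Proof:** Let $U$ be uniform on $(0,1]$, and given $U=u$ let the process have law $P_u$. Let $f_t$ be the conditional density of $U$ given $X^{t-1}$, which is a step function. Let $\kappa_t(u)$ be the predictive law of $P_u$ at $X^{t-1}$. Define

$$\Pi_t(u)=\int_0^uf_t(v)\,dv,\qquad \nu_t(u)=\frac1{\Pi_t(u)}\int_0^u\kappa_t(v)f_t(v)\,dv,$$

with $\nu_t(u)=\nu_t(1)$ if $\Pi_t(u)=0$. Then $\nu_t(u)$ is the predictive law of $Q_u$. As $\Pi_t$ is continuous, $\Pi_t(U)$ is uniform given $X^{t-1}$. Write $s_t(\nu,\kappa)=\int s_t(\nu,x)\,\kappa(dx)$, and set

$$D_t=s_t(\nu_t(U),X_t)-s_t(\nu_t(1),X_t)\in[-1,1].$$

*Step 1: an identity.* We claim that for every $u$,

$$\int_0^us_t(\nu_t(v),\kappa_t(v))f_t(v)\,dv=\Pi_t(u)\,s_t(\nu_t(u),\nu_t(u)). \tag{4}$$

Drop the index $t$ and call the right side $G(u)$. It is the least expected loss of an action against the measure $\int_0^u\kappa(v)f(v)\,dv$. Using the minimizer at each of two points $u<u'$ as a candidate at the other gives

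$$\int_u^{u'}s(\nu(u'),\kappa(v))f(v)\,dv\le G(u')-G(u)\le\int_u^{u'}s(\nu(u),\kappa(v))f(v)\,dv .$$

Thus $G$ is Lipschitz. Where $\Pi>0$, the map $\nu(\cdot)$ is continuous in total variation, so (1) gives $G'(u)=s(\nu(u),\kappa(u))f(u)$ almost everywhere there. Where $\Pi=0$, both sides of (4) vanish. This proves (4).

*Step 2: a cut point fixed in the past.* Let $k<n$, and let $V\in[0,1]$ and $\xi\in[-1,1]$ be functions of $X^k$. We claim that

$$\Big|E\Big[\xi\,I\{U\le V\}\sum_{t=k+1}^nD_t\Big]\Big|\le\sqrt{2n}. \tag{5}$$

Put $Z=I\{U\le V\}$. For $t>k$, the variable $V$ is a function of $X^{t-1}$, so (4) yields

$$E[ZD_t\mid X^{t-1}]=\Pi_t(V)\big[s_t(\nu_t(V),\nu_t(V))-s_t(\nu_t(1),\nu_t(V))\big].$$

For any $\nu,\nu'$, the minimizing property of $b_t$ gives

$$0\le s_t(\nu',\nu)-s_t(\nu,\nu)\le[s_t(\nu',\nu)-s_t(\nu',\nu')]+[s_t(\nu,\nu')-s_t(\nu,\nu)]\le2\|\nu-\nu'\|.$$

The left side of (5) is therefore at most $2\sum_{t=k+1}^nE\big[\Pi_t(V)\,\|\nu_t(V)-\nu_t(1)\|\big]$.

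Now $\Pi_t(V)$ is the probability that $Z=1$ given $X^{t-1}$, and $\nu_t(V)$ is the law of $X_t$ given $X^{t-1}$ and $Z=1$. Pinsker's inequality and the chain rule for mutual information give

$$\sum_{t=k+1}^nE\big[\Pi_t(V)\,\|\nu_t(V)-\nu_t(1)\|^2\big]\le\frac12\sum_{t=k+1}^n\mathrm I(Z;X_t\mid X^{t-1})\le\frac{\log2}2 .$$

The Cauchy–Schwarz inequality now proves (5).

*Step 3: approximation by a few cut points.* Fix $k$ and an integer $J\ge1$. For $0\le i\le J$, let $V_i=\min\{u\in[0,1]:\Pi_k(u)\ge i/J\}$. Define

$$\hat D_k=\sum_{i=1}^J\xi_i\,I\{V_{i-1}<U\le V_i\},\qquad \xi_i=s_k(\nu_k(V_i),X_k)-s_k(\nu_k(1),X_k).$$

The $V_i$ and $\xi_i$ are functions of $X^k$, and each of the $J$ disjoint events has probability $1/J$. On the $i$'th event, $\nu_k(V_i)$ is a mixture in which $\nu_k(U)$ has weight $\Pi_k(U)/\Pi_k(V_i)\ge1-1/i$. The two laws are thus within $1/i$ of each other, and by (1),

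$$E|D_k-\hat D_k|\le\frac HJ\sum_{i=1}^Ji^{-\rho}\le CJ^{-\rho}.$$

Apply (5) twice to each term of $\hat D_k$. This gives

$$\Big|E\Big[D_k\sum_{t=k+1}^nD_t\Big]\Big|\le CnJ^{-\rho}+2J\sqrt{2n}.$$

Let $S_n=D_1+\cdots+D_n$. Summing over $k$, with $J=\lceil n^{1/4}\rceil$, we obtain

$$ES_n^2\le Cn^{2-\rho/4}. \tag{6}$$

*Step 4: conclusion.* Choose $L=\lceil n^{\rho/12}\rceil$ times in $\{1,\ldots,n\}$ so that each $k\le n$ is within $\lceil n/L\rceil$ of one of them. Since $|D_t|\le1$, applying (6) at these times gives

$$E\max_{k\le n}|S_k|\le\lceil n/L\rceil+\big(CLn^{2-\rho/4}\big)^{1/2}\le Cn^{1-\rho/12}.$$

Finally,

$$R_k(Q_U)-S_k=\sum_{t\le k}\big[s_t(\nu_t(1),X_t)-\ell_t(F_t,X_t)\big]$$

is a supermartingale in the filtration of the observations, with increments in $[-1,1]$. It is bounded above by its martingale part, so by Doob's inequality its expected maximum up to time $n$ is at most $2\sqrt n$. ∎

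The corresponding result for unbounded processes is proved in Section 8.1. It matters below that the bound is linear in the moments.

**Proposition 2** *For the $p$'th power loss, any scheme $F$, any ordered mixture of laws with $m(P_u)<\infty$, and any $n\ge2$,*

$$\int_0^1E_{P_u}\Big[\max_{0\le k\le n}R_k(Q_u)\Big]\,du\le\frac{Cn}{\log^\alpha n}\int_0^1m(P_u)\,du .$$

## 5 Construction of the Prior

We isolate what the construction needs, so that it can be used again in Section 6.

**Definition:** A *penalty* is a sequence $0=\Gamma_0\le\Gamma_1\le\cdots$ of finite measurable functions $\Gamma_t(\nu_1,\ldots,\nu_t,x^t)$ with the two properties below. Here $\Gamma_t(Q)$ denotes the function of $x^t$ obtained by inserting the predictive laws of $Q$, and $\Gamma(Q)=\lim_t\Gamma_t(Q)$.

**(P1)** On laws with $\int\psi\,d\nu_i<\infty$, each $\Gamma_t$ is continuous in $(\nu_1,\ldots,\nu_t)$ for the distance $\int\psi\,d|\nu-\nu'|$.

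**(P2)** There is $C_0>0$ such that every ordered mixture of laws with finite $m$ satisfies

$$\int_0^1E_{P_u}\Gamma(Q_u)\,du\le C_0\int_0^1m(P_u)\,du .$$

By a change of scale, (P2) also holds for ordered mixtures laid out on any interval $(0,T]$.

### 5.1 Countably Many Laws

**Lemma 2** *Let $\Gamma$ be a penalty, and let $P_1,P_2,\ldots$ be laws with $m_k=m(P_k)<\infty$. There is a mixture $Q$ of these laws, with all weights positive and $m(Q)<\infty$, such that*

$$E_{P_k}\Gamma(Q)\le2C_0m_k\quad\text{for every }k.$$

The bound does not involve the weight given to $P_k$. This is what will allow us to pass to uncountable families.

**Proof:** Call $\sum_kw_km_k$ the *cost* of a positive sequence $w$. For $w$ of finite cost, let $Q^w$ be the normalization of $\sum_kw_kP_k$, and put

$$h_{k,J}(w)=E_{P_k}\min\{\Gamma_J(Q^w),J\}.$$

Start from $w_k^0=2^{-k}/m_k$, which has cost one.

We first check continuity. Suppose that $w^i\to w$ coordinatewise and $w^0\le w^i\le\bar w$, where $\bar w$ has finite cost. Fix $t$. Let $\mu=\sum_kw_k^0P_k$ and $q_k=dP_k^{t-1}/d\mu^{t-1}$, and let $\kappa_k$ be the predictive law of $P_k$. The predictive law of $Q^w$ is

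$$\frac{\sum_kw_kq_k\kappa_k}{\sum_kw_kq_k}.$$

At $\mu$-almost every history the denominator is at least one, and $\sum_k\bar w_kq_k\int\psi\,d\kappa_k$ is finite. By dominated convergence, the predictive laws of $Q^{w^i}$ converge to those of $Q^w$ in the distance of (P1). Hence $h_{k,J}(w^i)\to h_{k,J}(w)$.

List the pairs $(k,J)$ so that each occurs infinitely often. At the turn of $(k,J)$, increase $w_k$ continuously until the first moment at which $h_{k,J}(w)\le2C_0m_k$. If this already holds, do nothing.

Stop the procedure at any moment of any turn, and let $A$ be the cost added so far. Form an ordered mixture by placing $Q^{w^0}$ on a first interval of length $\sum_kw_k^0$. Then, in chronological order, represent each addition to $w_k$ by an interval of the same length carrying $P_k$.

At each interior point $u$ of such an interval, $Q_u$ is the mixture that was current while the addition was in progress. So $E_{P_u}\Gamma(Q_u)>2C_0\,m(P_u)$ there. The first interval contributes at most one to $\int m(P_u)\,du$. Therefore (P2) gives

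$$2C_0A\le C_0(1+A),$$

that is, $A\le1$.

It follows that every turn ends, and that the weights increase to a limit $w$ of cost at most two. Passing to the limit along the ends of the turns of $(k,J)$ gives $h_{k,J}(w)\le2C_0m_k$. Let $J\to\infty$ and take $Q=Q^w$. ∎

### 5.2 General Families

For undominated families we must find a single null set that serves all members. The next lemma provides it. Its proof, in Section 8.2, is a capacitability argument in the manner of Choquet. Closely related separation and duality theorems are due to Mokobodzki (see [9, Ch. IX]) and to Ambrosio, Di Marino and Savaré [2].

Write $\operatorname{ac}(\lambda,\mu)$ for the part of $\lambda$ that is absolutely continuous with respect to $\mu$.

**Lemma 3** *Let $\Theta$ and $\mathcal Y$ be standard Borel spaces, and let $\mu$ be a finite measure on $\mathcal Y$. Let $\theta\mapsto\lambda_\theta$ be a kernel of measures on $\mathcal Y$ with uniformly bounded masses. Suppose that $\operatorname{ac}(\int\lambda_\theta\,d\pi,\mu)$ has mass at most $d$ for every prior $\pi$. Then there is a $\mu$-null Borel set $N$ with $\lambda_\theta(N^c)\le d+1$ for every $\theta$.*

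Say that a path *enters* a set $N$ of finite histories if $X^t\in N$ for some $t\ge1$.

**Proposition 3** *Let $\Gamma$ be a penalty, and let $m(P)<\infty$ for each $P\in\mathcal P$.*

*(a) If $\mathcal P$ is measurable, there is a prior $\pi$, with $Q=P_\pi$ and $m(Q)<\infty$, that has the following property. For any fixed version of the predictive laws of $Q$, there is a Borel set $N$ of histories that is entered with $Q$-probability zero. Under every $P\in\mathcal P$, wp1 either the path enters $N$ or $\Gamma(Q)<\infty$.*

*(b) If $\mathcal P$ is dominated, there is a discrete prior $\pi$, with $Q=P_\pi$ and $m(Q)<\infty$, such that every $P\in\mathcal P$ satisfies $E_P\Gamma(Q)<\infty$ and $P^t\ll Q^t$ for all $t$.*

**Proof:** We begin with (b). For all integers $M,n\ge1$, choose a countable subset of $\{P\in\mathcal P:m(P)\le M\}$ whose $n$-dimensional marginals are dense, in total variation, among those of this set. This is possible because $L^1$ of the dominating measure is separable. Apply Lemma 2 to all the chosen laws.

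A $Q^t$-null set is null for every chosen law, and so by density for every member. The function $\min\{\Gamma_n(Q),n\}$ is bounded and depends only on $X^n$. By density again, its expectation is at most $2C_0M$ whenever $P\in\mathcal P$ and $m(P)\le M$. Let $n\to\infty$.

For (a), let $\Theta_M=\{\theta:m(P_\theta)\le M\}$, a Borel set. Let $\mathcal C_M$ consist of all mixtures with priors on $\Theta_M$. Each of them has $m\le M$.

Let $\mu_1$ be any member of $\mathcal P$. Given $\mu_i$, choose for all $M,n$ a countable subset of $\mathcal C_M$ whose vectors

$$\big(\operatorname{ac}(P^1,\mu_i^1),\ldots,\operatorname{ac}(P^n,\mu_i^n)\big)$$

are dense in total variation among all such vectors with $P\in\mathcal C_M$. Let $\mu_{i+1}$ be a mixture, with positive weights, of $\mu_i$ and the laws just chosen.

Apply Lemma 2 to $\mu_1$ and the laws chosen at all stages. The resulting $Q$ has the form $P_\pi$. We have $\mu_i\ll\mu_{i+1}$, and a set is $Q^t$-null exactly when it is $\mu_i^t$-null for every $i$. Consequently, for any $P$,

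$$\operatorname{ac}(P^t,\mu_i^t)=I\{d\mu_i^t/dQ^t>0\}\cdot\operatorname{ac}(P^t,Q^t)\ \uparrow\ \operatorname{ac}(P^t,Q^t). \tag{7}$$

Fix predictive laws for $Q$, and put $e_t=\Gamma_t(Q)-\Gamma_{t-1}(Q)\ge0$. By Lemma 2, the inequality

$$\sum_{t=1}^n\int\min(e_t,n)\,d\operatorname{ac}(P^t,\mu_i^t)\le2C_0M$$

holds for the chosen laws in $\mathcal C_M$. By density it holds for all $P\in\mathcal C_M$, and by (7) it remains true with $Q$ in place of $\mu_i$.

Now apply Lemma 3 on the disjoint union of $\mathcal S^1,\ldots,\mathcal S^n$, with

$$\mu=\sum_{t\le n}Q^t,\qquad\lambda_\theta=\sum_{t\le n}\min(e_t,n)\,P_\theta^t\quad(\theta\in\Theta_M).$$

Let $N$ be the union over $M$ and $n$ of the null sets obtained. For $\theta\in\Theta_M$, monotone convergence gives

$$E_{P_\theta}\sum_{t\ge1}e_t\,I\{X^t\notin N\}\le2C_0M+1 .$$

On paths that do not enter $N$, the sum equals $\Gamma(Q)$. ∎

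### 5.3 Proof of Theorem 1

Let $R_k=\sum_{t\le k}\big(|b(\nu_t)-Y_t|^p-|F_t-Y_t|^p\big)$ and $c_j=j^\beta2^{-j}$. Define

$$\Gamma_t=\sum_{j\ge1}c_j\max_{0\le k\le\min(t,2^j)}R_k. \tag{8}$$

Since $\sum_jc_j<\infty$, this is a continuous function of $R_1,\ldots,R_t$. Convergence of $\nu$ in the distance of (P1) implies pointwise convergence of the strictly increasing functions $a\mapsto\int\varphi(a-y)\,d\nu$, and hence of their zeros. So (P1) holds. Property (P2) follows from Proposition 2, because $\sum_jj^{\beta-\alpha}<\infty$.

If $\Gamma(Q)<\infty$, then $c_j\max_{k\le2^j}R_k\to0$. Taking $2^{j-1}<n\le2^j$ gives the limit relation in (3). Part (b) of the theorem now follows from Proposition 3(b). Since $P^t\ll Q^t$, all Bayes schemes for $Q$ agree wp1 under each member.

For (a), take $Q$ and $N$ from Proposition 3(a). Let $B$ apply $b$ to the predictive laws of $Q$ until the path enters $N$, and copy $F$ afterwards. This is a Bayes scheme for $Q$, because $N$ is entered with $Q$-probability zero. If the path enters $N$, the cumulative losses of $B$ and $F$ eventually differ by a constant. Otherwise $\Gamma(Q)<\infty$, wp1 under each member. In both cases (3) holds. ∎

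## 6 Two Extensions

In this section $L_n$ refers to the loss under discussion, and no moment condition is needed.

### 6.1 Regular Losses

After rescaling, the regular losses include the Brier score on a countable alphabet and the continuous ranked probability score on a bounded interval. The next result therefore covers probability forecasts under these scores.

**Theorem 2** *Consider a regular loss, a scheme $F$, and $0\le\gamma<\rho/12$. If $\mathcal P$ is measurable or dominated, some prior on $\mathcal P$ has a Bayes scheme $B$ such that*

$$\limsup_{n\to\infty}\,n^\gamma[L_n(B)-L_n(F)]\le0\quad\text{wp1 under every }P\in\mathcal P .$$

*In the dominated case the prior can be taken discrete and such that every one of its Bayes schemes has this property.*

**Proof:** Define $\Gamma$ by (8), with $R_k$ computed from the given loss and $c_j=2^{-(1-\gamma)j}$. Property (P1) follows from (1), and (P2) from Proposition 1. The last two paragraphs of Section 5.3 then apply. ∎

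We do not claim that the exponent $\rho/12$ is best possible.

### 6.2 Finitely Many Actions

The Hamming loss is not regular, since its Bayes action jumps. The analogue of Corollary 1 holds nonetheless.

**Theorem 3** *Let $\ell(a,x)\in[0,1]$ be a measurable loss with a finite action set $\mathcal A$. Let $\mathcal P$ be measurable or dominated. If a Cesaro optimal scheme for $\mathcal P$ exists, then some prior on $\mathcal P$ has a Cesaro optimal Bayes scheme. In the dominated case the prior can be taken discrete, and ties may be broken in any measurable way.*

**Proof:** Let $F$ be Cesaro optimal, and put $W_t^a=\ell(a,X_t)-\ell(F_t,X_t)$. For $a\in\mathcal A$ and $\epsilon\in\{1,1/2,1/3,\ldots\}$, consider an auxiliary problem with actions $\sigma\in[0,1]$ and loss

$$\sigma(W_t^a-\epsilon)+\epsilon\sigma^2/2 .$$

If $W_t^a$ has predictive mean $z$, the Bayes action $\sigma_t^{a,\epsilon}$ is the point of $[0,1]$ nearest to $1-z/\epsilon$. After an affine rescaling, this loss is regular with $\rho=1/2$.

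Form its penalty as in Theorem 2, with $\gamma=0$ and competing scheme $\sigma\equiv0$. Each of these countably many penalties satisfies $\Gamma_t\le t$. Their sum, with sufficiently small positive coefficients, is therefore a penalty $\Gamma$. Take $Q$ from Proposition 3. Where $\Gamma(Q)<\infty$, we have

$$\limsup_{n\to\infty}\frac1n\sum_{t\le n}\sigma_t^{a,\epsilon}W_t^a\le\epsilon\quad\text{for all }a,\epsilon. \tag{9}$$

Fix $P\in\mathcal P$ and let $d_t^a=E_P[W_t^a\mid X^{t-1}]$. By the strong law for bounded martingale differences, $W_t^a$ may be replaced by $d_t^a$ in time averages with bounded predictable coefficients. Note that $\min_ad_t^a\le0$. Comparing $F$ with a scheme that attains this minimum shows that

$$\frac1n\sum_{t\le n}(d_t^a)^-\to0\quad\text{wp1 for each }a. \tag{10}$$

Let $B_t$ minimize the expected loss under the predictive law of $Q$. If $B_t=a$, the predictive mean of $W_t^a$ is at most zero, so $\sigma_t^{a,\epsilon}=1$. Hence $d_t^{B_t}\le\sum_a\sigma_t^{a,\epsilon}(d_t^a)^+$. By (9) and (10), wp1 on $\{\Gamma(Q)<\infty\}$,

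$$\limsup_{n\to\infty}\,[L_n(B)-L_n(F)]\le|\mathcal A|\,\epsilon .$$

Let $\epsilon\to0$. In the undominated case, switch to $F$ on entering $N$, as in Section 5.3. Cesaro optimality follows as in Corollary 1. ∎

## 7 Aggregation and Ergodic Processes

We return to the power loss, with $\alpha>1$. The following variant of Proposition 6 of [11] is proved in Section 8.3.

**Lemma 4** *Given schemes $F^{(1)},F^{(2)},\ldots$, there is a scheme $F$ such that $\limsup_n[L_n(F)-L_n(F^{(k)})]\le0$ for all $k$, wp1 under every law with $m(P)<\infty$.*

Applying Theorem 1 to this $F$ shows that a prior can take the place of aggregation.

**Corollary 2** *Let $\mathcal P$ be as in Corollary 1, and let $F^{(1)},F^{(2)},\ldots$ be any schemes. Some prior on $\mathcal P$ has a Bayes scheme $B$ with $\limsup_n[L_n(B)-L_n(F^{(k)})]\le0$ for all $k$, wp1 under every member. If $\mathcal P$ is dominated, the prior can be taken discrete.*

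**Example 3.** Let $p=2$ and $g(x)=x$. Let $\mathcal P$ consist of all real processes that have finite dimensional Lebesgue densities, have $m(P)<\infty$, and satisfy

$$E[X_t\mid X^{t-1}]=\phi(X_{t-1}),\qquad t\ge2,$$

for some continuous $\phi$ vanishing at infinity. The noise distribution may change arbitrarily with the time and the history. No forecaster can learn the predictive laws in total variation, since at each history one of two mutually singular noise distributions puts the true law at distance at least $1/2$ from the forecast.

Let $\phi_1,\phi_2,\ldots$ be uniformly dense among the admissible functions, and let $F_t^{(k)}=\phi_k(X_{t-1})$. By the martingale strong law, the average loss of $F^{(k)}$ asymptotically exceeds that of the true Bayes scheme by at most $\|\phi_k-\phi\|_\infty^2$. Corollary 2 thus gives a discrete prior whose posterior predictive mean is Cesaro optimal for every member of $\mathcal P$.

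For ergodic processes we use Theorem 6 of [11].

**Theorem A** *For each $1<p<\infty$, one scheme is Cesaro optimal for all stationary ergodic real processes that have a finite moment of some order $q>p$.*

Each such process has $m(P)<\infty$, so Corollary 1 applies.

**Corollary 3** *Let $\mathcal P$ be a measurable or dominated family of stationary ergodic real processes, each with a finite moment of some order above $p$. Some prior on $\mathcal P$ has a Bayes scheme that is Cesaro optimal for every member. If $\mathcal P$ is dominated, the prior can be taken discrete.*

No condition on entropy rates or Kullback–Leibler neighborhoods is required.

## 8 Additional Derivations

### 8.1 Proof of Proposition 2

Use the probability space and notation of the proof of Proposition 1. Let $\bar m=\int_0^1m(P_u)\,du\ge1$, so that $E\psi(X_t)\le\bar m$. Fix $t$ and $K\ge1$. Write $b$, $b_K$ and $T_\lambda$ for the values of these functions at $\nu_t(U)$.

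Condition on $X^{t-1}$ and change variables to $z=\Pi_t(u)$. Then $T_\lambda(\nu_t(u))$ becomes the average, over $(0,z)$, of the function $T_\lambda(\kappa_t(\cdot))$ expressed in the new variable. Lemma A and Jensen's inequality give, for $a>1$,

$$ET_\lambda^a\le\Big(\frac a{a-1}\Big)^aE\big[|Y_t|^{(p-1)a}I\{|Y_t|>\lambda\}\big]. \tag{11}$$

Let $W=\max(|Y_t|,|b|,|b_K|)$. By Lemma 1(a), there is a constant $C_1$ such that $W\le C_1(\lambda+Z_\lambda)$, where

$$Z_\lambda=|Y_t|I\{|Y_t|>\lambda\}+T_\lambda^{1/(p-1)}.$$

By (11) with $a=p/(p-1)$, we have $EZ_\lambda^p\le C\bar m/\log^\alpha(e+\lambda)$. On $\{W>2C_1\lambda\}$ we have $W\le2C_1Z_\lambda$. After rescaling $\lambda$, it follows that

$$E[W^pI\{W>\lambda\}]\le\frac{C\bar m}{\log^\alpha(e+\lambda)}\quad\text{for all }\lambda>0. \tag{12}$$

Next let $q=(r-1+p)/2$, so that $1\le r-1<q<p$. Put $a=q/(r-1)>1$, and note that $(p-1)a<p$. Lemma 1(b) and (11) give

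$$E\big[|b-b_K|^qI\{|b|\le K\}\big]\le CK^{(r-p)a}\,\bar m\,K^{(p-1)a-p}=C\bar mK^{q-p}.$$

With $\delta=p/q-1\in(0,1)$, Jensen's inequality yields

$$E\big[|b-b_K|\,I\{|b|\le K\}\big]\le C\bar mK^{-\delta}. \tag{13}$$

Take $\lambda=K^{\delta/p}\le K$. On $\{W\le\lambda\}$ we have $[Y_t]_K=Y_t$ and $|b|\le K$. Therefore

$$\Delta_t:=\big|\,|b-Y_t|^p-|b_K-[Y_t]_K|^p\big|\le(2W)^pI\{W>\lambda\}+p(2\lambda)^{p-1}|b-b_K|\,I\{|b|\le K\}.$$

Since $\lambda^{p-1}K^{-\delta}=K^{-\delta/p}$, the bounds (12) and (13) imply that $E\Delta_t\le C\bar m/\log^\alpha(e+K)$.

Clipping is a contraction, so $|[F_t]_K-[Y_t]_K|\le|F_t-Y_t|$. Hence for $k\le n$,

$$R_k(Q_U)\le\sum_{t\le n}\Delta_t+\sum_{t\le k}\Big(|b_K(\nu_t(U))-[Y_t]_K|^p-|[F_t]_K-[Y_t]_K|^p\Big).$$

By Lemma 1(c), Proposition 1 applies to the last sum. Thus

$$E\max_{k\le n}R_k(Q_U)\le\frac{C\bar m\,n}{\log^\alpha(e+K)}+CK^pn^{1-1/(12r)}.$$

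Taking $K=n^{1/(24rp)}$ completes the proof. ∎

### 8.2 Proof of Lemma 3

We may assume that $\Theta$ is non-empty. Give $\mathcal Y$ a compact metric topology that generates its Borel sets. The space $\Theta$ has a Polish topology, with the same Borel sets, for which $\theta\mapsto\lambda_\theta$ is weakly continuous. It is then a continuous image of $\mathbb N^{\mathbb N}$. These facts are in [8, Theorems 15.6, 13.11 and 7.9]. Since priors push forward, we may assume that $\Theta=\mathbb N^{\mathbb N}$ and that the kernel is weakly continuous.

Call a Borel function $h:\mathcal Y\to[0,1]$ *admissible* for $A\subseteq\Theta$ if $\int(1-h)\,d\lambda_\theta\le d+1$ for all $\theta\in A$. Let $c(A)$ be the infimum of $\int h\,d\mu$ over admissible $h$.

We claim that $A_k\uparrow A$ implies $c(A_k)\uparrow c(A)$. Choose $h_k$ admissible for $A_k$, with $\int h_k\,d\mu\le c(A_k)+1/k$. By weak compactness in $L^2(\mu)$ and Mazur's lemma, there are finite convex combinations $\tilde h_k$ of $h_k,h_{k+1},\ldots$ that converge $\mu$-almost everywhere. Each $\tilde h_k$ is admissible for $A_k$. By Fatou's lemma, $\limsup_k\tilde h_k$ is admissible for $A$. Its $\mu$-integral is at most $\sup_kc(A_k)$, which proves the claim.

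Suppose that $c(\Theta)>\epsilon>0$. By the claim, we can choose $n_1,n_2,\ldots$ successively so that each set

$$A_k=\{\theta:\theta_i\le n_i\text{ for }i\le k\}$$

has $c(A_k)>\epsilon$. Their intersection $A_\infty$ is compact.

Let $\mathcal H$ be the convex set of continuous $h:\mathcal Y\to[0,1]$ with $\int h\,d\mu\le\epsilon$. For a prior $\pi$ on $A_\infty$, put $\lambda_\pi=\int\lambda_\theta\,d\pi$, and take a $\mu$-null set carrying the singular part of $\lambda_\pi$. Approximating its indicator in $L^1(\mu+\lambda_\pi)$ by continuous functions shows that

$$\inf_{h\in\mathcal H}\int(1-h)\,d\lambda_\pi\le d .$$

The priors on $A_\infty$ form a weakly compact convex set. By Lemma B, some $h\in\mathcal H$ therefore satisfies $\int(1-h)\,d\lambda_\theta<d+1$ throughout $A_\infty$. This inequality holds on an open set containing $A_\infty$, and by compactness any such set contains some $A_k$. Then $c(A_k)\le\epsilon$, a contradiction.

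Hence $c(\Theta)=0$. Choose $h_k$ admissible for $\Theta$ with $\int h_k\,d\mu\le2^{-k}$, and let $N$ be the set where $h_k$ does not tend to zero. Then $\mu(N)=0$, and by Fatou's lemma,

$$\lambda_\theta(N^c)\le\liminf_{k\to\infty}\int(1-h_k)\,d\lambda_\theta\le d+1$$

for every $\theta$. ∎

### 8.3 Proof of Lemma 4

For a convex loss with values in $[0,1]$, exponential weighting of $J$ experts with parameter $\eta$ has regret at most $\eta^{-1}\log J+\eta n/8$ after $n$ rounds [3, Theorem 2.2].

On the block $2^j\le t<2^{j+1}$, put $K_t=2^{j/(4p)}$. Run this algorithm afresh on each block, with $\eta=2^{-j/2}$, experts $[F_t^{(k)}]_{K_t}$ for $k\le j+1$, targets $[Y_t]_{K_t}$, and the loss divided by $(2K_t)^p$. Call its predictions $F_t$. For each fixed $k$, the total regret for the clipped problem up to time $n$ is $O(n^{3/4}\log n)$.

Removing the clipping does not decrease the loss of an expert. It increases the loss of $F_t$ by at most

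$$Z_t=2^p|Y_t|^pI\{|Y_t|>K_t\}.$$

Now $\sum_tt^{-1}EZ_t\le C\,m(P)\sum_j(1+j)^{-\alpha}<\infty$. By Kronecker's lemma, $n^{-1}\sum_{t\le n}Z_t\to0$ wp1. ∎

## References

[1] P.H. Algoet, "The strong law of large numbers for sequential decisions under uncertainty," *IEEE Trans. Info. Theory*, vol. 40, pp. 609-633, 1994.

[2] L. Ambrosio, S. Di Marino, and G. Savaré, "On the duality between $p$-modulus and probability measures," *J. Eur. Math. Soc.*, vol. 17, pp. 1817-1853, 2015.

[3] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[4] P. Diaconis and D. Freedman, "On the consistency of Bayes estimates," *Ann. Statist.*, vol. 14, pp. 1-26, 1986.

[5] T.S. Ferguson, *Mathematical Statistics*. Academic Press, 1967.

[6] G.H. Hardy, J.E. Littlewood, and G. Pólya, *Inequalities*, 2nd edition. Cambridge Univ. Press, 1952.

[7] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. System Sci.*, vol. 71, pp. 291-307, 2005.

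[8] A.S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

[9] A.S. Kechris and A. Louveau, *Descriptive Set Theory and the Structure of Sets of Uniqueness*. Cambridge Univ. Press, 1987.

[10] N. Merhav and M. Feder, "Universal prediction," *IEEE Trans. Info. Theory*, vol. 44, pp. 2124-2147, 1998.

[11] A.B. Nobel, "On optimal sequential prediction for general processes," *IEEE Trans. Info. Theory*, vol. 49, pp. 83-98, 2003.

[12] D. Ryabko, "On finding predictors for arbitrary families of processes," *J. Mach. Learn. Res.*, vol. 11, pp. 581-602, 2010.

[13] D. Ryabko, "Things Bayes can't do," arXiv:1610.08239, 2016.

[14] D. Ryabko, "Universality of Bayesian mixture predictors," arXiv:1610.08249, 2016.

[15] D. Ryabko, "Finite-time optimality of Bayesian predictors," arXiv:1812.08292, 2018.

[16] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, pp. 171-176, 1958.

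[17] K. Skouras and A.P. Dawid, "On efficient point prediction systems," *J. Roy. Statist. Soc. B*, vol. 60, pp. 765-780, 1998.
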